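# A short proof of the Dümbgen–Walther rates for random approximations of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dümbgen and Walther (1996) obtained almost sure rates for the Hausdorff distance between a convex body in $\mathbb R^d$, $d\ge2$, and its random inner and outer approximations. These rates are derived here from a union bound and two elementary observations. First, the base of a cap of small depth $\varepsilon$ contains a disc with radius of order $\varepsilon$, and of order $\sqrt\varepsilon$ if the unit normal is Lipschitz. Second, supporting halfspaces whose normals are $\delta$-dense in the sphere, $\delta\le1$, give an error $O(\delta)$, and $O(\delta^2)$ if the contact point is a Lipschitz function of the normal. The rates need no duality. The covering and duality inequalities of Dümbgen and Walther are also proved, with their original constants.

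CONVEX BODY; CAP; HAUSDORFF DISTANCE; POLAR SET; RANDOM POLYTOPE; RATE OF CONVERGENCE

AMS SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 52A22

## 1. Introduction

Fix a convex body $K\subset\mathbb R^d$, that is, a compact convex set with interior points. Approximating it at random from inside or from outside leads to two questions.

- I: How far is $K$ from the convex hull of a random set $Z\subset K$?
- II: How far is $K$ from an intersection of randomly chosen supporting halfspaces?

Dümbgen and Walther (1996), cited below as DW, answered both for the Hausdorff distance $d_H$. Their main result is a set of almost sure rates in five sampling models. For example, independent uniform points $X_i\in\partial K$ satisfy

$$d_H(K,\operatorname{conv}\{X_1,\dots,X_n\})=\begin{cases}O((\log n/n)^{1/(d-1)})&\text{for every }K,\\ O((\log n/n)^{2/(d-1)})&\text{if the unit normal is Lipschitz.}\end{cases}$$

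Sharp asymptotics under stronger assumptions are due to Glasauer and Schneider (1996), and Prochno et al. (2024) give an overview.

DW cover $\partial K$ by balls and then need separate geometry for each model: a volume estimate in a boundary layer, a bi-Lipschitz estimate for radial projection, and a path in $\partial K$. They reach Problem II through polarity and an equivalence between two curvature conditions. The closest later work is Brunel (2019), who uses caps and a net of directions instead of balls. In his Section 3.3 he estimates cap probabilities for three of the six cases of Problem I considered below. Each has its own computation, and the two smooth cases rest on an inner rolling ball. Naszódi (2017) treats uniform points in $K$ by the $\varepsilon$-net theorem.

We keep Brunel's reduction to caps and replace the case-by-case geometry with one fact: the base of a cap contains a disc. The cone over this disc, the area of the disc and its diameter give all six rates for Problem I. The four rates for Problem II follow from a single chain of inequalities. These proofs use no rolling ball, radial projection or polarity. The union bound is that of DW, and no simplification of it is claimed.

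Sections 2 and 3 state both theorems and all four corollaries of DW at full strength. Their numbering is kept for comparison, although the corollaries no longer depend on the theorems. Section 4 contains the proofs.

## 2. Results for Problem I

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. For $M\subset\mathbb R^d$ put

$$B(M,\varepsilon)=\{y:\operatorname{dist}(y,M)\le\varepsilon\},\qquad h(M,u)=\sup_{x\in M}\langle x,u\rangle ,$$

with $\operatorname{dist}(\cdot,\emptyset)=\infty$ and $h(\emptyset,\cdot)=-\infty$. Thus $d_H(L,M)$ is the infimum of all $\varepsilon>0$ with $L\subset B(M,\varepsilon)$ and $M\subset B(L,\varepsilon)$.

We take $d\ge2$; the proofs of Theorems 1 and 2 and Corollary 1 also cover $d=1$. The origin is assumed to be interior to $K$, which in Theorem 1 and Corollaries 1 and 2 is only a translation. Let $\rho$ be the largest and $R$ the smallest radius with $B(0,\rho)\subset K\subset B(0,R)$.

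Call $(x,u)\in K\times\mathbb S$ a *contact pair* of $K$ if $\langle x,u\rangle=h(K,u)$. Every $u\in\mathbb S$ and every $x\in\partial K$ occurs in such a pair.

**Condition (S).** Every $x\in\partial K$ occurs in exactly one contact pair $(x,\theta(x))$, and there is a constant $l$ with $|\theta(x)-\theta(y)|\le l|x-y|$ for all $x,y\in\partial K$.

For bounded $T\subset\mathbb R^d$, let $N(T,\varepsilon)$ be the largest number of points of $T$ with mutual distances greater than $\varepsilon$. For a random set $Z\subset K$ write

$$D(K,\varepsilon)=N(\partial K,\varepsilon),\qquad \pi(K,Z,\varepsilon)=\sup_{x\in\partial K}\mathbf P\{B(x,\varepsilon)\cap Z=\emptyset\}.$$

As in DW, the events concerning a general random set are taken to be measurable.

**Theorem 1.** [a] For every $\varepsilon>0$,
$$\mathbf P\{\partial K\not\subset B(Z,2\varepsilon)\}\le D(K,\varepsilon)\,\pi(K,Z,\varepsilon).$$

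[b] If $Z\subset K$ and $\partial K\subset B(Z,\delta)$, then $d_H(K,\operatorname{conv}Z)\le\delta$. If moreover (S) holds and $Z\subset\partial K$, then $d_H(K,\operatorname{conv}Z)\le l\delta^2$.

Below, "$Y_n=O(c_n)$ almost surely" means that $\limsup_n|Y_n|/c_n$ is almost surely bounded by a non-random constant. Let $X_1,X_2,\dots$ be independent, identically distributed points of $K$, and put $Z_{n,1}=\{X_1,\dots,X_n\}$.

**Corollary 1.** If the $X_i$ are uniform on $K$, then almost surely
$$d_H(K,\operatorname{conv}Z_{n,1})=\begin{cases}O((\log n/n)^{1/d})&\text{in general,}\\O((\log n/n)^{2/(d+1)})&\text{under (S).}\end{cases}$$

**Corollary 2.** If the $X_i$ are uniform on $\partial K$ with respect to the Hausdorff measure $H_{d-1}$, then almost surely
$$d_H(K,\operatorname{conv}Z_{n,1})=\begin{cases}O((\log n/n)^{1/(d-1)})&\text{in general,}\\O((\log n/n)^{2/(d-1)})&\text{under (S).}\end{cases}$$

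In both corollaries it is enough that the law of $X_i$ dominates a positive multiple of the uniform law in question.

Next let $U_1,A_1,U_2,A_2,\dots$ be independent, with $U_i$ uniform on $\mathbb S$ and $A_i$ uniform on $[-R,R]$. Put $Z_{n,2}=\bigcup_{i\le n}\{x\in K:\langle x,U_i\rangle=A_i\}$.

**Corollary 3.** Almost surely
$$d_H(K,\operatorname{conv}Z_{n,2})=\begin{cases}O(\log n/n)&\text{in general,}\\O((\log n/n)^{2})&\text{under (S).}\end{cases}$$

## 3. Problem II and its relation to Problem I

The polar of a set $M$ is $M^*=\{y:h(M,y)\le1\}$. Polarity reverses inclusions, and $M^{**}=M$ for every convex body with the origin in its interior (Schneider 1993, Theorem 1.6.1). So nothing is lost by posing Problem II for $K^*$, which satisfies $B(0,1/R)\subset K^*\subset B(0,1/\rho)$. For $S\subset\mathbb S$ put

$$Q(S)=\bigcap_{s\in S}\{y:\langle y,s\rangle\le h(K^*,s)\}\supset K^*,$$

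and write $\phi(x)=x/|x|$.

**Theorem 2.** Let $S\subset\mathbb S$ be a random closed set, let $Z=\phi^{-1}(S)\cap\partial K$, and let $\Delta=d_H(K,\operatorname{conv}Z)$. Then
$$\frac{\Delta}{R^2}\le d_H(K^*,Q(S))\le\frac{\Delta}{\rho^2(1-\Delta/\rho)^+},$$
where the last term is infinite if $\Delta\ge\rho$. Moreover, for all $\varepsilon>0$,
$$\pi(K,Z,R^2\varepsilon/\rho)\le\pi(B(0,1),S,\varepsilon)\le\pi(K,Z,\rho\varepsilon).$$

**Condition (NF).** There is a constant $l^*>0$ with $|u-v|\ge l^*|x-y|$ for all contact pairs $(x,u)$ and $(y,v)$ of $K^*$.

**Corollary 4.** With $U_i$ as above, let $S_{n,1}=\{U_1,\dots,U_n\}$ and $S_{n,2}=\bigcup_{i\le n}(U_i^\perp\cap\mathbb S)$. Then almost surely
$$d_H(K^*,Q(S_{n,1}))=\begin{cases}O((\log n/n)^{1/(d-1)})&\text{in general,}\\O((\log n/n)^{2/(d-1)})&\text{under (NF),}\end{cases}$$
$$d_H(K^*,Q(S_{n,2}))=\begin{cases}O(\log n/n)&\text{in general,}\\O((\log n/n)^{2})&\text{under (NF).}\end{cases}$$

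## 4. Proofs

Two standard facts are used throughout. First, for $Z\subset K$,

$$d_H(K,\operatorname{conv}Z)=\sup_{u\in\mathbb S}\,\bigl(h(K,u)-h(Z,u)\bigr),\tag{1}$$

because the closed convex set $B(\operatorname{conv}Z,\varepsilon)$ has support function $h(Z,\cdot)+\varepsilon$ on $\mathbb S$. Second, contact pairs $(x,u)$ and $(y,v)$ of any convex body satisfy $\langle x-y,v\rangle\le0$, so that

$$\langle x-y,u\rangle\le\langle x-y,u-v\rangle\le|x-y|\,|u-v|.\tag{2}$$

Inequality (2) appears in DW, and the same idea underlies the polytope approximation of Dudley (1974).

The first lemma is the usual net argument, as in DW and Brunel (2019).

**Lemma 1.** Let $T\subset\mathbb R^d$ be bounded and let $\Lambda$ be a constant. Let $f:T\to[0,\infty]$ be a random function with $f(s)\le f(t)+\Lambda|s-t|$ for all $s,t\in T$. Then for $\varepsilon>0$,
$$\mathbf P\{\sup f>(1+\Lambda)\varepsilon\}\le N(T,\varepsilon)\,\sup_{t\in T}\mathbf P\{f(t)>\varepsilon\}.\tag{3}$$
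Suppose further that $T=\mathbb S$ and that, for some $\alpha,\beta,\varepsilon_0>0$,
$$\mathbf P\{f(u)\le\varepsilon\}\ge\alpha\varepsilon^\beta\qquad(u\in\mathbb S,\ 0<\varepsilon\le\varepsilon_0).\tag{4}$$
Then independent copies $f_1,f_2,\dots$ of $f$ satisfy $\sup_u\min_{i\le n}f_i(u)=O((\log n/n)^{1/\beta})$ almost surely.

*Proof of Lemma 1.* Take a maximal set $F\subset T$ with mutual distances greater than $\varepsilon$. Every point of $T$ is within $\varepsilon$ of $F$, so $\sup f\le\max_Ff+\Lambda\varepsilon$. A union bound over $F$ gives (3).

Comparing volumes of balls gives $N(\mathbb S,\varepsilon)\le(3/\varepsilon)^d$ for $\varepsilon\le1$. Apply (3) to $\min_{i\le n}f_i$ with $\varepsilon_n=(c\log n/n)^{1/\beta}$, where $c=(2+d/\beta)/\alpha$. For large $n$ the right side of (3) is at most
$$(3/\varepsilon_n)^d\exp(-n\alpha\varepsilon_n^\beta)\le3^dn^{d/\beta-\alpha c}=3^dn^{-2}.$$
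The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem 1.* Part [a] follows from (3) with $T=\partial K$, $f=\operatorname{dist}(\cdot,Z)$ and $\Lambda=1$.

For [b], let $(x,u)$ be any contact pair. Then $h(K,u)-h(Z,u)=\inf_{z\in Z}\langle x-z,u\rangle$. Each term of the infimum is at most $|x-z|$. By (2) it is at most $l|x-z|^2$ if (S) holds and $z\in\partial K$. Now use $\operatorname{dist}(x,Z)\le\delta$ and (1). ∎

The next lemma supplies the geometry for all three models of Problem I. Its first case is the familiar shrinking of $K$ towards a contact point; compare Brunel (2019, Proposition 5) and Naszódi (2017, Lemma 2.1).

**Lemma 2.** There is an $\varepsilon_0>0$ such that, for all $u\in\mathbb S$ and $0<\varepsilon\le\varepsilon_0$, the section of $K$ by the hyperplane $E=\{z:\langle z,u\rangle=h(K,u)-\varepsilon\}$ contains a closed $(d-1)$-dimensional disc of radius
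$$w=\begin{cases}\rho\varepsilon/R&\text{in general,}\\ \tfrac12\sqrt{\varepsilon/l}&\text{under (S).}\end{cases}$$

*Proof of Lemma 2.* Let $\varepsilon\le\rho$, and take a contact pair $(x,u)$. Put $t=\varepsilon/h(K,u)\in[\varepsilon/R,\varepsilon/\rho]$. The point $q=(1-t)x$ lies in $E$, and convexity gives
$$B(q,t\rho)=(1-t)x+tB(0,\rho)\subset K.$$
This settles the general case.

Under (S), inequality (2) gives $\varepsilon=\langle x-y,u\rangle\le l|x-y|^2$ for every $y\in E\cap\partial K$. Hence
$$|y-q|\ge|y-x|-t|x|\ge\sqrt{\varepsilon/l}-R\varepsilon/\rho>w$$
as soon as $\varepsilon<\rho^2/(4lR^2)$. The disc in $E$ with centre $q\in K$ and radius $w$ is connected and misses $\partial K$, so it lies in $K$. ∎

*Proof of Corollaries 1, 2 and 3.* In each model the sample is a union of independent, identically distributed sets $C_1,\dots,C_n\subset K$, each a point or a hyperplane section. The functions $f_i=h(K,\cdot)-h(C_i,\cdot)$ satisfy the Lipschitz condition of Lemma 1 with $\Lambda=2R$. By (1), the distance to be bounded is $\sup_u\min_{i\le n}f_i(u)$. Further, $f_i(u)\le\varepsilon$ whenever $C_i$ meets the cap
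$$\Gamma=\{z\in K:\langle z,u\rangle\ge h(K,u)-\varepsilon\}.$$
To check (4), take the disc of Lemma 2. Its area is $\kappa w^{d-1}$, where $\kappa$ is the volume of the unit ball of $\mathbb R^{d-1}$.

1. *Points in $K$.* The cap contains the cone over the disc with apex at a contact point of $u$. This cone has volume $\kappa w^{d-1}\varepsilon/d$.

2. *Points in $\partial K$.* A ray from the disc in direction $u$ leaves $K$ at a point of $\Gamma\cap\partial K$. So the orthogonal projection of $\Gamma\cap\partial K$ onto $E$ covers the disc. Projection does not increase $H_{d-1}$, whence $H_{d-1}(\Gamma\cap\partial K)\ge\kappa w^{d-1}$.

3. *Hyperplanes.* Let $[a,b]$ be a diameter of the disc. The $i$th hyperplane meets it if $A_i$ lies between $\langle a,U_i\rangle$ and $\langle b,U_i\rangle$, both of which belong to $[-R,R]$. This has probability $\mathbf E|\langle a-b,U_i\rangle|/(2R)$, a fixed positive multiple of $w$.

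Inserting the two values of $w$ gives (4) with the following exponents.

| | Probability at least a constant times | $\beta$ in general | $\beta$ under (S) |
|---|---|---|---|
| Corollary 1 | $\varepsilon w^{d-1}$ | $d$ | $(d+1)/2$ |
| Corollary 2 | $w^{d-1}$ | $d-1$ | $(d-1)/2$ |
| Corollary 3 | $w$ | $1$ | $1/2$ |

Lemma 1 now yields all six rates. Passing to a law that dominates a multiple of the uniform one only changes $\alpha$. ∎

The first half of the next proof converts distances into dilation factors, a device also used by Böröczky, Fodor and Hug (2020, Lemma 11.1).

*Proof of Theorem 2.* Put $M=\operatorname{conv}Z$, a compact subset of $K$. For $z\in\partial K$ one has $h(K^*,z)=1$, the value being attained at $u/\langle z,u\rangle$ for a contact pair $(z,u)$. Thus the halfspace belonging to $\phi(z)$ is $\{y:\langle y,z\rangle\le1\}$, and $Q(S)=M^*$. Write $\Delta^*=d_H(K^*,M^*)$.

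Suppose $\Delta<\rho$, and put $\gamma=1-\Delta/\rho$. By (1), $h(M,\cdot)\ge h(K,\cdot)-\Delta\ge\gamma h(K,\cdot)$ on $\mathbb S$. Hence $\gamma K\subset M$ and $M^*\subset\gamma^{-1}K^*$, which gives
$$\Delta^*\le(\gamma^{-1}-1)/\rho=\Delta/(\rho^2\gamma).$$

For the lower bound we may suppose $\Delta^*<\infty$. Then $M^*$ contains no ray, so $0\in\operatorname{int}M$ by separation. Taking polars in $M^*\subset B(K^*,\Delta^*)\subset(1+R\Delta^*)K^*$ gives $K\subset(1+R\Delta^*)M$. Therefore $\Delta\le R^2\Delta^*$.

Since $\phi$ maps $\partial K$ onto $\mathbb S$ and $Z$ onto $S$, the inequalities for $\pi$ follow at once from
$$\rho|s-t|\le|x-y|\le(R^2/\rho)|s-t|\qquad(x,y\in\partial K,\ s=\phi(x),\ t=\phi(y)).$$
The left inequality comes, as in DW, from $|x-y|^2=(|x|-|y|)^2+|x||y||s-t|^2$.

For the right one, assume $|x|\le|y|$ and take a contact pair $(x,u)$, so that $\langle s,u\rangle\ge\rho/R$. Put
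$$\lambda=\langle y,u\rangle/\langle x,u\rangle\le1\le\mu=|y|/|x|.$$
The vector $z=y-\lambda x$ is orthogonal to $u$, so Bessel's inequality gives $\langle z,s\rangle^2\le|z|^2(1-\langle s,u\rangle^2)$. Consequently
$$(\rho/R)\,|y-\lambda x|\le\operatorname{dist}(z,\mathbb Rs)\le|y-\mu x|=|y|\,|s-t|.$$
The convex function $\tau\mapsto|y-\tau x|$ is thus at most $(R^2/\rho)|s-t|$ at $\lambda$ and at $\mu$, and hence at $1$. ∎

Corollary 4 rests on the following counterpart of Theorem 1[b]. Estimates of this kind are known for deterministic grids of normals; see Balashov and Repovš (2010).

**Lemma 3.** Let $S\subset\mathbb S$ be closed, with $\delta=\sup_{u\in\mathbb S}\operatorname{dist}(u,S)\le1$. Then $d_H(K^*,Q(S))$ is at most $4\delta/\rho$ in general, and at most $2\delta^2/l^*$ under (NF).

*Proof of Lemma 3.* Let $p\in Q(S)\setminus K^*$, and let $x$ be its nearest point in $K^*$. With $u=\phi(p-x)$, the pair $(x,u)$ is a contact pair of $K^*$. Choose $s\in S$ with $|s-u|\le\delta$, and a contact pair $(y,s)$ of $K^*$. Then $\langle u,s\rangle\ge\frac12$ and $\langle p,s\rangle\le\langle y,s\rangle$, so (2) gives
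$$\tfrac12|p-x|\le\langle p-x,s\rangle\le\langle y-x,s\rangle\le\delta|x-y|.$$
Finally, $|x-y|\le2/\rho$ in general, and $|x-y|\le\delta/l^*$ under (NF). ∎

*Proof of Corollary 4.* Let $f_i(u)$ be the distance from $u\in\mathbb S$ to $U_i$ in the first model, and to $U_i^\perp\cap\mathbb S$ in the second. Then $\Lambda=1$, and the quantity $\delta$ of Lemma 3 equals $\sup_u\min_{i\le n}f_i(u)$. By Lemmas 1 and 3 it remains to check (4) for $\varepsilon\le1$, with $\beta=d-1$ and $\beta=1$ respectively.

In the first model, the projection of $\mathbb S\cap B(u,\varepsilon)$ onto $u^\perp$ contains a disc of radius $\varepsilon/2$. So this set has area at least $\kappa(\varepsilon/2)^{d-1}$.

In the second, take a great circle arc of length $\varepsilon$ starting at $u$; it lies in $B(u,\varepsilon)$. The hyperplane $U_i^\perp$ cuts the plane of this arc in a uniformly distributed line through the origin. That line meets the arc with probability $\varepsilon/\pi$. ∎
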